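# Exact Recovery by Max-Norm Regularization Needs High Rank: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-norm is a standard convex surrogate for rank, and it is often regarded as a tighter one than the nuclear norm. Whether it recovers a typical low-rank matrix exactly from corrupted or missing entries has remained open. We answer this question for a $p\times n$ matrix with Gaussian factors of rank $d$. The max-norm has a phase transition in the unexpected direction: it fails when the rank is too *small*. For robust PCA the sharp threshold is $d=(16n^2\log n)^{1/3}$. Below it, no choice of the trade-off parameter works, and for $d=o(n^{2/3})$ one corrupted entry is enough to prevent recovery. Above it, as long as $d\log n=o(p)$, any fixed fraction $\rho<1$ of random errors is corrected. Matrix completion with bounded aspect ratio has the same threshold, with the smaller dimension in place of $n$. When the rank is proportional to the dimensions, we prove that max-norm and nuclear norm robust PCA have the same recovery region, up to its boundary.

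## 1 Introduction

Many data matrices are modelled as a low-rank signal plus gross errors. We observe $Z=X+E\in\mathbb R^{p\times n}$, whose columns are $n$ samples in $p$ dimensions, and wish to separate the two terms by convex optimization. For the nuclear norm this task is well understood. Principal Component Pursuit (PCP),
$$\min_M\ \|M\|_*+\lambda\|Z-M\|_1,$$
returns $X$ exactly when $X$ is incoherent and of low rank, even if a constant fraction of its entries is corrupted at random [CLMW11, GWL+10].

The other classical surrogate for rank is the max-norm, or $\gamma_2$-norm [SRJ04, SS05]:
$$\|X\|_{\max}=\min\big\{\|L\|_{2,\infty}\|R\|_{2,\infty}:\ X=LR^\top\big\},$$
where $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. Shen, Xu and Li [SXL14] designed an online solver for max-norm regularized matrix decomposition. With the $\ell_1$ penalty and no dense noise, their problem is
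$$\min_M\ \|M\|_{\max}+\lambda\|Z-M\|_1. \tag{1.1}$$
(They square the max-norm, which only reparametrizes $\lambda$.) They left the conditions for exact recovery as an open problem, and identified the subgradient of the max-norm as the obstacle. They also offered experiments with Gaussian factors in support of the conjecture that the max-norm is the more robust regularizer.

We study exact recovery in that same Gaussian model. The answer is governed by
$$d_*(m)=(16\,m^2\log m)^{1/3}.$$

### 1.1 Contributions

**1)** Program (1.1) has a sharp threshold at rank $d_*(n)$, with failure below and success above (Theorem 3). In the large-sample regime $n\ge p^{3/2}$ it fails at every rank.

**2)** At rank $o(n^{2/3})$, a single error prevents exact recovery, whatever the column space of $X$ (Theorem 4).

**3)** At proportional rank, (1.1) and PCP have the same recovery region up to its boundary (Theorem 5).

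**4)** Max-norm matrix completion has a sharp threshold at rank $d_*(p)$. Above it, a nearly optimal number of samples suffices (Theorem 12).

Thus, if robustness is measured by exact recovery, the conjectured advantage does not exist in this model. The max-norm is strictly worse at low rank and no better at proportional rank.

### 1.2 Related Works

Most guarantees for the max-norm are generalization or estimation bounds [SS05, FS11, CZ16, FLTZ18]. They concern approximate recovery and are consistent with our negative results. The closest exact recovery theorem is due to Jalali and Srebro [JS12], who analyzed (1.1) for cluster incidence matrices. Such matrices have an explicit optimal factorization in which all rows have equal length. For a generic low-rank matrix, whether the rows have equal length is the heart of the problem.

We use the known description of the max-norm as the largest weighted nuclear norm [LSŠ08, FSS12]. González-Guillén et al. [GLPV17] showed that the max-norm of a square bi-orthogonally invariant matrix with a sufficiently flat spectrum is asymptotic to its normalized nuclear norm. Theorem 5 requires a comparison of subdifferentials, which does not follow from a comparison of values.

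Equal row lengths force the rows of a Gaussian factor onto a common centered ellipsoid. This is the ellipsoid fitting problem [SCPW12], whose threshold $n\sim d^2/4$ was recently established [MW26, KS26]. Our threshold is much more restrictive, because the ellipsoid must also be the optimal one. We borrow from that literature the use of a Gram matrix estimate for random rank-one matrices; see [BMMP24]. Our dual certificate combines a fresh sample, as in golfing [Gro11], with the least squares correction of [CLMW11].

### 1.3 Roadmap

Section 2 gives deterministic criteria for failure and success. Section 3 states the main results and reduces them to a sequence of propositions. Section 4 treats matrix completion, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Problem Setup

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The Euclidean norm of a vector is $|\cdot|$, and $D_a$ is the diagonal matrix with diagonal $a$. Logarithms are natural.

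For $X\neq0$ with compact SVD $P\Lambda Q^\top$, put $\tau=\|X\|_{\max}$ and
$$T^\perp=\{W:P^\top W=0,\ WQ=0\}.$$
Let $T$ be its orthogonal complement. Let $\Omega$ be the support of $E$, let $\Gamma$ be its complement, and let $S=\operatorname{sign}(E)$. We write $\mathcal P_T$ and $\mathcal P_\Gamma$ for the corresponding projections.

A factorization $X=LR^\top$ is *optimal* if all rows $l_i,r_j$ of its factors have squared norm at most $\tau$. One exists with inner dimension $\operatorname{rank}X$: project the $l_i$ onto the span of the $r_j$, and then the $r_j$ onto the span of the new $l_i$.

Let $\mathcal S$ be the set of pairs $w=(a,b)$ of probability vectors in $\mathbb R^p$ and $\mathbb R^n$, and put $X_w=D_a^{1/2}XD_b^{1/2}$. By [LSŠ08],
$$\|X\|_{\max}=\max_{w\in\mathcal S}\|X_w\|_*. \tag{2.1}$$
We call the maximizers *optimal weights*.

Let $O_w$ be the polar factor of $X_w$, obtained by replacing its nonzero singular values by one. For any factorization $X=LR^\top$, set $\tilde L=D_a^{1/2}L$ and $\tilde R=D_b^{1/2}R$. Expanding the squares gives
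$$\max\big\{\|\tilde R-O_w^\top\tilde L\|_F^2,\ \|\tilde L-O_w\tilde R\|_F^2\big\}\le\sum_i a_i|l_i|^2+\sum_j b_j|r_j|^2-2\|X_w\|_*. \tag{2.2}$$
If the weights and the factorization are both optimal, the right side must vanish. Hence
$$\tilde L=O_w\tilde R,\qquad (O_w^\top X_w)_{jj}=(\tilde R\tilde R^\top)_{jj}=b_j\tau. \tag{2.3}$$

**Challenge.** The weights in (2.1) are chosen by the matrix itself and have no closed form. Some may vanish, in which case the max-norm does not see the corresponding row or column.

Call column $j$ *slack* if $|r_j|^2<\tau$ in some optimal factorization, and define slack rows likewise.

**Proposition 1 (Failure).** *Suppose column $j$ is slack.*

1. *If $E_{ij}\ne0$ for some $i$, then $X$ does not minimize (1.1) for any $\lambda>0$.*
2. *If row $i$ is also slack, then $\|X+te_ie_j^\top\|_{\max}\le\tau$ for all small $|t|$.*

*Proof.* Append the column $se_j$ to $R$, where $s^2=\tau-|r_j|^2$, and the column $(t/s)e_i$ to $L$. This shows that $\|X+te_ie_j^\top\|_{\max}\le\tau+O(t^2)$. For small $t$ with the sign of $E_{ij}$, the $\ell_1$ term drops by $\lambda|t|$. This proves the first claim.

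For the second, concatenate the two witnessing factorizations and divide both factors by $\sqrt2$. Both indices are now slack in one optimal factorization, and the same construction keeps all squared row norms at most $\tau$. ∎

**Proposition 2 (Subgradients and success).**

1. *Let $w$ be optimal with all entries positive, and put $G=D_a^{1/2}O_wD_b^{1/2}$. Then*
$$\partial\|X\|_{\max}\supseteq\big\{G+W:\ W\in T^\perp,\ \|D_a^{-1/2}WD_b^{-1/2}\|\le1\big\},$$
*with equality if $w$ is the only optimal pair.*
2. *Let $\mathcal N$ be a norm. Suppose that $Y+W\in\partial\mathcal N(X)$ for all small $W\in T^\perp$, that $Y=\lambda S$ on $\Omega$, and that $|Y_{ij}|<\lambda$ on $\Gamma$. If $\mathcal P_\Gamma$ is injective on $T$, then $X$ uniquely minimizes $\mathcal N(M)+\lambda\|Z-M\|_1$.*

*Proof.* The displayed set is the subdifferential of $M\mapsto\|M_w\|_*$ at $X$. The subdifferential of the maximum (2.1) is the convex hull of the subdifferentials of its active members [HL01]. This gives the first claim.

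For the second, take $W=\epsilon\mathcal P_{T^\perp}H$ with $\epsilon>0$ small. The objective at $X+H$ exceeds that at $X$ by at least
$$\epsilon\|\mathcal P_{T^\perp}H\|_F^2+\sum_{(i,j)\in\Gamma}(\lambda-|Y_{ij}|)|H_{ij}|,$$
which is positive for $H\ne0$. ∎

## 3 Theoretical Analysis and Proof Sketch

### 3.1 Assumptions

**(A1)** $X=UV^\top$, where $U\in\mathbb R^{p\times d}$ and $V\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and $1\le d\le p\le n$. Their rows are $u_i$ and $v_j$.

**(A2)** The entries of $S$ are independent of each other and of $(U,V)$. Each equals $+1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. The rate $\rho\in(0,1)$ is fixed. The magnitudes of the errors are arbitrary.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on parameters declared fixed.

### 3.2 Main Results

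**Theorem 3 (Sharp rank threshold).** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$.*

1. *Suppose $d\le(1-\varepsilon)d_*(n)$ and $d=o(p)$. Then w.h.p. there is no $\lambda>0$ for which $X$ minimizes (1.1). If $d=o(d_*(n))$, the condition $d=o(p)$ can be dropped.*
2. *Suppose $d\ge(1+\varepsilon)d_*(n)$ and $d\log n=o(p)$. Then w.h.p. $X$ is the unique minimizer of (1.1) for $\lambda=c_0/(n\sqrt p)$, where $c_0>0$ depends only on $\varepsilon$ and $\rho$.*

**Theorem 4 (One error suffices).** *Fix any $U\in\mathbb R^{p\times d}$ of rank $d$ and any $E\neq0$. Let $X=UV^\top$ with $V$ standard Gaussian. Then*
$$\mathbb P\big(X\text{ minimizes (1.1) for some }\lambda>0\big)\le 3\,d^{3/4}n^{-1/2}.$$

For the third result, let $n/p\to\alpha\in[1,\infty)$. The *recovery region* of a program is the set of $(\gamma,\rho)\in(0,1)^2$ with the following property. Under (A1) and (A2) with $d=\lfloor\gamma p\rfloor$, w.h.p. there is a $\lambda>0$ for which $X$ is the unique minimizer. Both programs are thus allowed optimal tuning.

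**Theorem 5 (No gain at proportional rank).** *For every $\alpha$, the recovery regions of (1.1) and PCP have the same interior.*

### 3.3 Proof Outline

The proof has four stages. We use the moderate deviation estimate
$$\mathbb P\big(\pm(\chi^2_d-d)\ge2s\sqrt{d\log n}\big)=n^{-s^2+o(1)}, \tag{3.1}$$
which holds for fixed $s>0$ when $\log n=o(d)$.

**Stage I.** We first show that low rank forces slack columns. Let $\phi_j(\theta)$ be the max-norm of $X$ after its $j$th column is multiplied by $\theta$. This function is convex and even. Define the critical scale
$$\theta_j=\max\{\theta\ge0:\phi_j(\theta)=\phi_j(0)\}.$$
If $\theta_j>1$, then column $j$ is slack: take an optimal factorization at scale $\theta_j$ and divide $r_j$ by $\theta_j$. The following deterministic inequality limits how far the other scales can fall below one.

**Proposition 6 (Leave-one-out inequality).** *Suppose $X$ has rank $d$, and each column is nonzero and lies in the span of the others. Then*
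$$\sum_j(1-\theta_j^2)_+\le2d.$$

The average deficit is therefore $O(d/n)$, whereas $|v_j|^2$ fluctuates by a relative amount $d^{-1/2}$. These two quantities balance at $d\asymp n^{2/3}$.

**Corollary 7.** *Fix $U$ of rank $d$, and let $V$ be standard Gaussian. Each column is slack with probability at least $1-3d^{3/4}n^{-1/2}$. If $d=o(d_*(n))$, the number of slack columns tends to infinity in probability, uniformly in $U$.*

Together with Proposition 1, this proves Theorem 4.

**Stage II.** Near and above the threshold we compute the optimal weights. List the rows of $U$ and $V$ as $x_1,\dots,x_{p+n}$. The indices form two *blocks*, and $m_k\in\{p,n\}$ denotes the size of the block containing $k$. Put $\sigma=d^{-3/2}\sqrt{\log n}$.

**Proposition 8 (Optimal weights).** *Assume (A1), $d\ge c\,d_*(n)$ for a fixed $c>0$, and $d=o(p)$. W.h.p. there are numbers*
$$z_k=\frac1{m_k}+\frac{2(|x_k|^2-d)}{d^2}+o(\sigma),\qquad\text{uniformly in }k,$$
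*such that the weights $w_k=(z_k)_+$ are optimal and every index with $z_k<0$ is slack. Moreover,*
$$\|U^\top D_aU-I\|+\|V^\top D_bV-I\|=o(1),\qquad \|D_a^{1/2}O_wD_b^{1/2}\|_\infty\le\frac{C\sqrt{d\log n}}{pn}.$$

This identifies the constant in $d_*$. Consider a block whose size $m$ satisfies $\log m\sim\log n$. Then
$$\frac1m=(4+o(1))\,\sigma\,\big(d/d_*(m)\big)^{3/2}.$$
Under the hypotheses of Proposition 8 we obtain two conclusions.

**(a)** If $d\le(1-\varepsilon)d_*(m)$, the number of slack indices in this block tends to infinity in probability. Indeed, by (3.1), a diverging number of its indices satisfy $|x_k|^2-d\le-2(1-\varepsilon)\sqrt{d\log n}$. For each of them,
$$z_k\le4\sigma\big[(1-\varepsilon)^{3/2}-(1-\varepsilon)+o(1)\big]<0.$$

**(b)** If $d\ge(1+\varepsilon)d_*(m)$, then w.h.p. $c/m_k\le w_k\le2/m_k$ whenever $m_k\le m$. Indeed, (3.1) gives $|z_k-1/m_k|\le(4+o(1))\sigma\le(1-c)/m$ for all $k$.

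Theorem 3(1) now follows. Passing to a subsequence, we may assume that $d/d_*(n)$ tends to zero or is bounded away from zero. Corollary 7 or (a) gives a diverging number of slack columns. W.h.p. one of them contains an error, and Proposition 1 applies.

**Stage III.** Above the threshold, (b) makes all weights comparable to the uniform ones. This leaves room for a dual certificate, which proves Theorem 3(2).

**Proposition 9 (Certificate).** *Under the hypotheses of Theorem 3(2), the conditions of Proposition 2(2) hold w.h.p. for the max-norm.*

**Final Stage.** At proportional rank the two norms have nearly the same subdifferential.

**Proposition 10.** *Assume (A1), $n/p\to\alpha$, and $d=\lfloor\gamma p\rfloor$ with $\gamma\in(0,1)$ fixed. Let $\mathcal N=\sqrt{pn}\,\|\cdot\|_{\max}$. There are $\eta=o(1)$ and a matrix $\Delta=\Delta(X)$ with $\|\Delta\|_\infty\le Cn^{-4/5}$ such that w.h.p.*
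$$(1-\eta)\mathcal B\ \subseteq\ \partial\mathcal N(X)-PQ^\top-\Delta\ \subseteq\ (1+\eta)\mathcal B, \tag{3.2}$$
*where $\mathcal B=\{W\in T^\perp:\|W\|\le1\}$.*

The nuclear norm satisfies (3.2) with $\Delta=0$. To finish, we show that a small decrease in rank and error rate absorbs any perturbation of this kind.

**Proposition 11 (Transfer).** *Let $\mathcal N$ and $\mathcal N'$ each be either of the two norms. If $(\gamma',\rho')$ is in the recovery region of $\mathcal N'$, then every $(\gamma,\rho)\in(0,\gamma')\times(0,\rho')$ is in the recovery region of $\mathcal N$.*

Every interior point of either region lies in such an open rectangle, so Theorem 5 follows.

## 4 Connection to Matrix Completion

Suppose now that each entry of $X$ is observed independently with probability $q$, and consider
$$\min_M\ \|M\|_{\max}\quad\text{s.t.}\quad M_{ij}=X_{ij}\ \text{ for all observed }(i,j). \tag{4.1}$$
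Here the threshold is set by the smaller dimension.

**Theorem 12.** *Assume (A1) and $n\le\alpha p$, with $\alpha$ and $\varepsilon\in(0,1)$ fixed.*

1. *If $d\le(1-\varepsilon)d_*(p)$ and $q\le1-\varepsilon$, then w.h.p. $X$ is not the unique solution of (4.1).*
2. *If $d\ge(1+\varepsilon)d_*(p)$ and $q\ge Cd\log^2n/p$, then w.h.p. $X$ is the unique solution of (4.1).*

*Proof.* In the first case, apply Corollary 7 to $X$ and $X^\top$, or apply (a), along subsequences as before. The numbers of slack rows and slack columns both diverge. W.h.p. some entry in a slack row and a slack column is unobserved, and Proposition 1(2) applies.

For the second case we use the following theorem of Chen [Che15, Theorem 1]. Suppose the rows of the left and right singular vector matrices of a rank-$d$ matrix have squared norms at most $\mu d/p$ and $\mu d/n$. Then nuclear norm minimization recovers it uniquely with probability $1-O(n^{-c})$, provided $q\ge C\mu d\log^2n/p$.

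Since $q\le1$, we have $d=o(p)$, so Proposition 8 applies. By (b), all $a_i$ are positive and at most $2/p$. Also $b_j\le C/n$. The matrix $X_w$ has rank $d$, and the squared row norms in Chen's theorem are
$$a_iu_i^\top(U^\top D_aU)^{-1}u_i\le Cd/p,\qquad b_jv_j^\top(V^\top D_bV)^{-1}v_j\le Cd/n.$$
The weights do not depend on the sample. So w.h.p. $X_w$ is the unique nuclear norm completion of its observed entries.

Let $M$ solve (4.1). Then $\|M_w\|_*\le\|M\|_{\max}\le\tau=\|X_w\|_*$. Hence $M_w=X_w$, and $w$ is optimal for $M$.

Some $b_j$ may vanish, so one more step is needed. Apply (2.3) to an optimal factorization $M=LR^\top$. It gives $D_a^{1/2}L=O_w\tilde R$, and $D_a$ is invertible. Thus the columns of $M$ lie in the column space of $U$. W.h.p. every column has at least $d$ observed entries, and almost surely any $d$ rows of $U$ are independent. Therefore $M=X$. ∎

**Remark 13.** With just one prescribed entry missing, Corollary 7 and Proposition 1 show that $X$ is the unique solution with probability at most $6d^{3/4}p^{-1/2}$.

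## 5 Conclusion

We have located the rank at which max-norm regularization begins to recover a matrix with Gaussian factors exactly. Below that rank, the optimal weights discard the shortest samples, and errors in those samples cannot be corrected exactly. Far above it, the weights are nearly uniform and the max-norm behaves like the nuclear norm.

Some questions remain. Theorem 5 identifies the two recovery regions without computing them. Our robust PCA results do not cover $p/\log n\lesssim d\ll p$ above the threshold, and Theorem 12 assumes a bounded aspect ratio. All our results concern exact solutions of the convex programs, so they do not contradict the advantages observed for online solvers in [SXL14].

## Appendix A: Proof Details

### A.1 Proof for Stage I

*Proof of Proposition 6.* The hypotheses give $0<\theta_j<\infty$. Fix optimal weights $w=(a,b)$ for $X$, and let $\mathcal V$ be the column space of $D_b^{1/2}X^\top$. Let $\ell_j$ be the squared norm of the projection of $e_j$ onto $\mathcal V$. Since $\sum_j\ell_j\le d$, it suffices to show that $1-\theta_j^2\le2\ell_j$ whenever $\theta_j<1$.

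For such $j$ we have $\tau':=\phi_j(0)<\tau$. Also $b_j>0$, since otherwise (2.1) would give $\tau'\ge\tau$.

Take an optimal factorization of inner dimension $d$ of the matrix at scale $\theta_j$. By maximality of $\theta_j$, the $j$th row of its right factor has squared norm exactly $\tau'$. Divide that row by $\theta_j$. We obtain $X=LR^\top$ with $|r_j|^2=s:=\tau'/\theta_j^2$ and all other squared row norms at most $\tau'$.

Put $N=\tilde R-O_w^\top\tilde L$. By (2.2),
$$\|N\|_F^2\le2\tau'+b_j(s-\tau')-2\tau=b_j(s-\tau)-(2-b_j)(\tau-\tau').$$
Consequently
$$0<\tau-\tau'\le s-\tau,\qquad \|N\|_F^2\le b_j(s-\tau).$$

Because $R$ has $d$ columns, it has the same column space as $X^\top$. So the columns of $N$ lie in $\mathcal V$, and the $j$th row of $N$ has norm at most $\sqrt{\ell_j}\|N\|_F$. By (2.3), the $(j,j)$ entry of $N\tilde R^\top=\tilde R\tilde R^\top-O_w^\top X_w$ equals $b_j(s-\tau)$. The Cauchy–Schwarz inequality now gives
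$$b_j^2(s-\tau)^2\le\ell_j\cdot b_j(s-\tau)\cdot b_js.$$
Thus $s-\tau\le\ell_js$, and
$$1-\theta_j^2=\frac{s-\tau'}s\le\frac{2(s-\tau)}s\le2\ell_j.\qquad∎$$

*Proof of Corollary 7.* Put $\eta=d^{1/4}n^{-1/2}$. The first claim is trivial unless $n>d$ and $\eta\le1/2$, so assume both. Proposition 6 applies almost surely, and exchangeability gives
$$\mathbb E(1-\theta_j^2)_+\le2d/n. \tag{A.1}$$
The quantity $t_j=\theta_j^2|v_j|^2$ is unchanged when $v_j$ is rescaled. It is therefore independent of $|v_j|^2$.

By Stirling's inequality, the density of $\log\chi_d^2$ is at most $\sqrt{d/(4\pi)}$. Conditioning on $t_j$, we get $\mathbb P(1-\eta\le\theta_j^2\le1)\le\eta\sqrt{d/\pi}$. Markov's inequality and (A.1) then yield
$$\mathbb P(\theta_j\le1)\le\frac{2d}{n\eta}+\eta\sqrt{d/\pi}\le3d^{3/4}n^{-1/2}.$$

This also proves the second claim when $d\le\sqrt n$. For larger $d$, put $t=d-\sqrt{d\log n}$ and $\pi_n=\mathbb P(\chi_d^2<t)$. By (3.1), $\pi_n=n^{-1/4+o(1)}$.

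If $t_j<t$ and $|v_j|^2\ge d$, then $1-\theta_j^2\ge\sqrt{\log n/d}$. These two events are independent, and the second has probability bounded below. Hence (A.1) gives
$$\mathbb P(t_j<t)\le\frac{Cd^{3/2}}{n\sqrt{\log n}}=o(1).$$
W.h.p. $(1+o(1))n\pi_n$ columns satisfy $|v_j|^2<t$. The expected number that also satisfy $t_j<t$ is $o(n\pi_n)$. The rest have $\theta_j>1$ and are slack. ∎

### A.2 Proof for Stage II

We begin with tools that are also used in the final stage. Throughout, $n^{2/3}\le d\le p$.

Write $\xi=(U,V)$, with distances measured in Frobenius norm. Let $w^0$ be the uniform weights and $\nu=(|x_k|^2)_k$. Let $\Pi$ be the orthogonal projection that subtracts from each coordinate its block mean. For $\delta=(\delta_a,\delta_b)\in\mathbb R^{p+n}$, put
$$H(\delta)=(H_A,H_B)=(U^\top D_{\delta_a}U,\ V^\top D_{\delta_b}V),\qquad \mathcal A\delta=H_A-H_B.$$

**Lemma 14.** *There is a set $\mathcal G$ of probability $1-o(1)$, invariant under permutations within blocks and sign changes of rows, on which the following hold.*

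- **(G1)** *The singular values of $U$ and $V$ are within $\sqrt d+\log n$ of $\sqrt p$ and $\sqrt n$, respectively.*
- **(G2)** *$\max_k|\nu_k-d|\le(2+o(1))\sqrt{d\log n}$. In a block of size $m$, $\sum_k(\nu_k-d)^2\le(2+o(1))dm$.*
- **(G3)** *Any matrix formed by at most $n/(\log n)^{1/3}$ of the $x_k$ has squared operator norm at most $2d+o(n)$.*
- **(G4)** *$\|\mathcal A\delta\|_F=(1+o(1))\,d\,|\delta|$, uniformly for $\delta$ in the range of $\Pi$.*

*Proof.* The first three follow from standard Gaussian singular value bounds, (3.1), Chebyshev's inequality and union bounds.

For (G4) we use [Ver12, Theorem 5.62]. It states that if $f_1,\dots,f_m$ are independent unit vectors in $\mathbb R^N$, with $m\le N$ and $\mathbb Ef_kf_k^\top=I/N$, then their Gram matrix differs from $I$ in expected operator norm by at most
$$C\Big(\log m\cdot\mathbb E\max_k\sum_{l\ne k}\langle f_k,f_l\rangle^2\Big)^{1/2}.$$
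Let $\hat x_k=x_k/|x_k|$, and take $f_k=(\hat x_k\hat x_k^\top-I/d)/\sqrt{1-1/d}$ in the space of traceless symmetric matrices. The covariance condition holds because $\mathbb E(\hat x_k^\top M\hat x_k)^2=2\|M\|_F^2/(d(d+2))$ on that space. Spherical tail bounds show that the displayed quantity is $O(\sqrt{n\log^3n}/d)=o(1)$.

For $\delta$ in the range of $\Pi$, with signs determined by the blocks,
$$\mathcal A\delta=\sqrt{1-1/d}\,\sum_k\pm\delta_k\nu_kf_k+\frac1d\Big(\sum_k\pm\delta_k(\nu_k-d)\Big)I.$$
By (G2), the first term has norm $(1+o(1))d|\delta|$ and the second has norm $O(\sqrt n)|\delta|=o(d)|\delta|$. ∎

For $\delta$ in the range of $\Pi$, (G4) and duality give
$$\|H(\delta)\|_F\le Cd|\delta|,\qquad \big|\Pi\big((u_i^\top Mu_i)_i,(v_j^\top M'v_j)_j\big)\big|\le Cd\,(\|M\|_F+\|M'\|_F). \tag{A.2}$$

**Lemma 15.** *Let $\mathcal G'$ have Gaussian measure at least $1/2$. If $f$ is $\mu$-Lipschitz on $\mathcal G'$ and $\mathbb E[f\mid\mathcal G']=0$, then*
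$$\mathbb P\big(\mathcal G',\ |f|>(2+t)\mu\big)\le2e^{-t^2/2}.$$

*Proof.* Extend $f$ to a $\mu$-Lipschitz function on the whole space. Its variance is at most $\mu^2$, so its mean has absolute value at most $\sqrt2\mu$. Apply Gaussian concentration. ∎

**The factorization attached to a pair of weights.** Let $A=U^\top D_aU$ and $B=V^\top D_bV$, and suppose $cI\preceq A,B\preceq CI$. Put
$$J_t=(tI+BA)^{-1},\qquad K=(BA)^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}J_t\,dt,\qquad \Sigma=KB.$$
Then $\Sigma=B^{1/2}(B^{1/2}AB^{1/2})^{-1/2}B^{1/2}$ is positive definite, $\Sigma A\Sigma=B$, and $\Sigma^{-1}=AK$. Moreover,
$$O_w=D_a^{1/2}UKV^\top D_b^{1/2},\qquad \|X_w\|_*=\operatorname{Tr}(A\Sigma)=\operatorname{Tr}(B\Sigma^{-1}). \tag{A.3}$$

Since $BA$ is similar to $B^{1/2}AB^{1/2}$, we have $\|J_t\|\le C/(1+t)$. Differentiating under the integral shows that each $\Phi\in\{K,\Sigma,\Sigma^{-1}\}$, as a function of $(A,B)$, is bounded in operator norm and satisfies
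$$\|\nabla\Phi[H]\|_F\le C\|H\|_F,\qquad \|\nabla^2\Phi[H,H']\|_F\le C\|H\|\,\|H'\|_F. \tag{A.4}$$
The same bounds hold with operator norms throughout.

By (G1), for fixed weights with $w_k\le C/m_k$,
$$(A,B)\text{ is }Cp^{-1/2}\text{-Lipschitz in }\xi\in\mathcal G. \tag{A.5}$$

The squared row norms of the factorization $X=(U\Sigma^{1/2})(V\Sigma^{-1/2})^\top$ form the vector
$$g(w,\xi)=\big((u_i^\top\Sigma u_i)_i,\ (v_j^\top\Sigma^{-1}v_j)_j\big).$$

**Lemma 16.** *Suppose that, in each block, $g$ attains its maximum at every index of positive weight. Then $w$ is optimal, and every index at which $g$ is below that maximum is slack.*

*Proof.* By (A.3), both block maxima equal $\|X_w\|_*$. The factorization gives $\tau\le\|X_w\|_*$, and (2.1) gives the reverse inequality. ∎

*Proof of Proposition 8.* We construct the weights as a fixed point on a small set, and then show that the restriction to this set is inactive. Note that $\sigma\le C/n$. Let
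$$\mathcal W=\big\{w\in\mathcal S:\ \|w-w^0\|_\infty\le5\sigma,\ \ |w-w^0|\le5\sqrt n\,d^{-3/2}\big\}.$$

**Step 1: $A$ and $B$ are close to $I$.** Let $\xi\in\mathcal G$, $w\in\mathcal W$ and $\delta=w-w^0$. By (G1), the coordinates with $|\delta_k|\le n^{-1}(\log n)^{-1/4}$ contribute $o(1)$ to $\|H(\delta)\|$.

Since $|\delta|^2\le C/(n\log n)$, there are at most $Cn/\sqrt{\log n}$ other coordinates. By (G3) they contribute at most $5\sigma(2d+o(n))=o(1)$. Together with (G1) and $d=o(p)$, this gives $\|A-I\|+\|B-I\|=o(1)$, uniformly on $\mathcal W\times\mathcal G$.

**Step 2: a Lipschitz estimate.** Define
$$\Psi(w,\xi)=\Pi\big(w+2d^{-2}(g(w,\xi)-\nu)\big).$$
We claim that on $\mathcal W\times\mathcal G$,
$$|\Psi(w,\xi)-\Psi(w',\xi')|\le o(1)\,|w-w'|+o(d^{-3/2})\,\|\xi-\xi'\|_F. \tag{A.6}$$

First fix $\xi$ and put $\delta=w-w'$. At $(A,B)=(I,I)$, the derivatives of $\Sigma$ and $\Sigma^{-1}$ in the direction $H(\delta)$ are $-\mathcal A\delta/2$ and $\mathcal A\delta/2$. By Step 1, (A.2) and (A.4), the actual increments differ from these by $o(d)|\delta|$ in Frobenius norm. Using (A.2) again and then (G4),
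$$\Pi\big(g(w,\xi)-g(w',\xi)\big)=-\tfrac12\Pi\mathcal A^*\mathcal A\delta+o(d^2|\delta|)=-\tfrac12d^2\delta+o(d^2|\delta|).$$
The leading term cancels $\delta$ in the increment of $\Psi$.

Next fix $w$. In the first block, the increment of $g_i-\nu_i$ is
$$(u_i-u_i')^\top(\Sigma-I)(u_i+u_i')+u_i'^\top(\Sigma-\Sigma')u_i'.$$
The first terms form a vector of norm $o(\sqrt d)\|\xi-\xi'\|_F$. By (A.2), (A.4) and (A.5), the second terms form a vector whose projection has norm at most $Cdp^{-1/2}\|\xi-\xi'\|_F$, and $dp^{-1/2}=o(\sqrt d)$. The other block is handled in the same way. This proves (A.6).

**Step 3: the fixed point.** Put
$$y(w,\xi)=w+2d^{-2}\Pi g=w^0+\Psi(w,\xi)+2d^{-2}\Pi\nu.$$
By (A.6), the map $w\mapsto\operatorname{Proj}_{\mathcal W}y(w,\xi)$ is a contraction. Let $w(\xi)$ be its fixed point.

Since $\nu$ is $O(\sqrt d)$-Lipschitz on $\mathcal G$, the map $w(\xi)$ is $O(d^{-3/2})$-Lipschitz. Hence $\psi(\xi)=\Psi(w(\xi),\xi)$ is $o(d^{-3/2})$-Lipschitz.

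By uniqueness of the fixed point, $\psi$ is equivariant under permutations within blocks. Its block sums vanish, so $\mathbb E[\psi_k\mid\mathcal G]=0$. Lemma 15 gives $\|\psi\|_\infty=o(\sigma)$ w.h.p., and $\mathbb E[\psi_k^2\mid\mathcal G]=o(d^{-3})$.

By (G2), the block means of $\nu$ are $d+O(\sqrt d)$. Using (G2) and Markov's inequality, we conclude that w.h.p., in each block of size $m$,
$$y_k=\frac1m+\frac{2(\nu_k-d)}{d^2}+o(\sigma),\qquad \Big(\sum_k(y_k-1/m)^2\Big)^{1/2}\le3\sqrt m\,d^{-3/2}. \tag{A.7}$$

**Step 4: the restriction is inactive.** Let $\hat w=\operatorname{Proj}_{\mathcal S}y$. In each block $\hat w_k=(y_k-\kappa)_+$ for some constant $\kappa$. Projection is nonexpansive in each block, so $\hat w$ also obeys the second bound in (A.7).

Some index in the block therefore satisfies
$$|\hat w_k-1/m|+|y_k-1/m|\le6d^{-3/2}=o(1/n).$$
At that index $\hat w_k>0$, and so $|\kappa|\le6d^{-3/2}=o(\sigma)$. By (G2) and (A.7), $\hat w\in\mathcal W$. Hence $\hat w=\operatorname{Proj}_{\mathcal W}y=w(\xi)$.

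Set $z_k=y_k-\kappa$. Within a block, $\min(z_k,0)=z_k-w_k$ equals $2d^{-2}g_k$ minus a constant. Lemma 16 now gives optimality and the claim about slack indices.

**Step 5: the entrywise bound.** By (A.2), (A.4) and (A.5), the matrix $K$ evaluated at $(w(\xi),\xi)$ is $O(d^{-1/2})$-Lipschitz on $\mathcal G$. So $u_i^\top Kv_j$ is $O(\sqrt d)$-Lipschitz. It changes sign when $u_i$ does, because $w(\xi)$ and $K$ are unchanged. Lemma 15 gives $\max_{i,j}|u_i^\top Kv_j|\le C\sqrt{d\log n}$ w.h.p., and (A.3) completes the proof. ∎

### A.3 Proof for Stage III

*Proof of Proposition 9.* Condition on $\xi\in\mathcal G$ satisfying Proposition 8 and (b) with $m=n$. With $G$ as in Proposition 2,
$$\|G\|_\infty\le C\sqrt{d\log n}/(pn)=o(\lambda),\qquad \|\mathcal P_T(e_ie_j^\top)\|_F^2\le Cd/p.$$

Write $\Gamma=\Gamma_0\cup\Gamma_1$, where the two sets are independent Bernoulli samples of rate $\beta=1-\sqrt\rho$. On $T$, the operator $\mathcal P_T\mathcal P_{\Gamma_0}\mathcal P_T$ is a sum of independent positive semidefinite terms of norm at most $Cd/p$, and its mean is $\beta I$. By the matrix Chernoff bound [Tro12], it is at least $(\beta/2)I$ except with probability $n^2e^{-cp/d}=o(1)$. Condition on such a $\Gamma_0$. In particular, $\mathcal P_\Gamma$ is injective on $T$.

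Define
$$\mathcal C=\mathcal P_{\Gamma_0}\mathcal P_T(\mathcal P_T\mathcal P_{\Gamma_0}\mathcal P_T)^{-1}\mathcal P_T,\qquad N=\lambda S+\beta^{-1}\mathcal P_{\Gamma_1}G-G,\qquad W=N-\mathcal CN.$$
Then $W\in T^\perp$. The entries of $N$ are conditionally independent, centered, and bounded by $2\lambda$. The certificate is
$$Y=G+W=\lambda S+\beta^{-1}\mathcal P_{\Gamma_1}G-\mathcal CN,$$
which equals $\lambda S$ on $\Omega$.

We have $\|\mathcal C^*(e_ie_j^\top)\|_F\le C\sqrt{d/p}$. Hoeffding's inequality therefore gives $\|\mathcal CN\|_\infty\le C\lambda\sqrt{d\log n/p}=o(\lambda)$ w.h.p. So $|Y_{ij}|<\lambda$ on $\Gamma$.

The operator $I-\mathcal C$ has bounded norm. Hence $x^\top Wy$ is $C\lambda$-subgaussian for fixed unit vectors $x,y$. A union bound over $1/4$-nets gives $\|W\|\le C\lambda\sqrt n$ w.h.p. By (b),
$$\|D_a^{-1/2}WD_b^{-1/2}\|\le C\lambda n\sqrt p=Cc_0,$$
where $C$ does not depend on $c_0$. Choose $c_0=1/(2C)$ and apply Proposition 2(1). ∎

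### A.4 Finalizing the Proof

*Proof of Proposition 10.* Now $d$, $p$ and $n$ are comparable. A superscript $0$ denotes evaluation at the uniform weights. By (G1), $cI\preceq A^0,B^0\preceq CI$. Let
$$\mathcal W=\{w\in\mathcal S:\|w-w^0\|_\infty\le n^{-7/5}\}.$$
On this set $\|A-A^0\|+\|B-B^0\|\le Cn^{-2/5}$.

**Step 1: two more typical properties.** For $\Phi\in\{K^0,\Sigma^0,(1+t)J_t^0\}$, the function $u_i^\top\Phi v_j$ is $O(\sqrt n)$-Lipschitz on $\mathcal G$ and odd in $u_i$. By Lemma 15 and Markov's inequality, we may shrink $\mathcal G$ so that
$$\|UK^0V^\top\|_\infty+\|U\Sigma^0V^\top\|_\infty\le C\sqrt{n\log n},\qquad \int_0^\infty t^{-1/2}\|UJ_t^0V^\top\|_\infty\,dt\le n^{3/5}. \tag{A.8}$$

On the smaller set, the matrix $N=\big((u_i^\top\Sigma^0v_j)^2\big)_{ij}$ is $O(n\sqrt{\log n})$-Lipschitz in Frobenius norm, because $U\Sigma^0V^\top$ is $O(\sqrt n)$-Lipschitz. If $\delta_a$ and $\delta_b$ each sum to zero, exchangeability gives $\mathbb E[\delta_a^\top N\delta_b\mid\mathcal G]=0$. By Lemma 15 and a net argument, we may shrink $\mathcal G$ again so that
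$$|\delta_a^\top N\delta_b|\le Cn^{3/2}\sqrt{\log n}\,|\delta|^2\qquad\text{on the range of }\Pi. \tag{A.9}$$
The resulting set keeps its invariances and has probability $1-o(1)$.

**Step 2: strong concavity.** For $w,w'\in\mathcal W$ and $\delta=w-w'$, we claim that
$$\langle g(w,\xi)-g(w',\xi),\delta\rangle\le-cn^2|\delta|^2. \tag{A.10}$$
Let $\dot\Sigma$ be the derivative of $\Sigma$ at $(A^0,B^0)$ in the direction $H(\delta)$. Differentiating $\Sigma A\Sigma=B$ gives
$$\dot\Sigma A^0\Sigma^0+\Sigma^0A^0\dot\Sigma=H_B-\Sigma^0H_A\Sigma^0=:M.$$
By (A.2) and (A.4), up to an error $O(n^{-2/5})n^2|\delta|^2$, the left side of (A.10) equals
$$\langle\dot\Sigma,H_A\rangle-\big\langle(\Sigma^0)^{-1}\dot\Sigma(\Sigma^0)^{-1},H_B\big\rangle=-2\operatorname{Tr}\big(\dot\Sigma(\Sigma^0)^{-1}\dot\Sigma A^0\big)\le-c\|M\|_F^2.$$
Finally, (G4) and (A.9) give
$$\|M\|_F^2=\|H_B\|_F^2+\|\Sigma^0H_A\Sigma^0\|_F^2-2\delta_a^\top N\delta_b\ge cn^2|\delta|^2.$$

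**Step 3: the weights.** By (A.2), (A.4) and (A.5), $\Pi g$ is $O(n^2)$-Lipschitz in $w$ and $O(\sqrt n)$-Lipschitz in $\xi$. By (A.10), for a small constant $h>0$, the map $\Psi=\Pi(w+hn^{-2}g)$ is $(1-c)$-Lipschitz in $w$.

Let $w(\xi)$ be the fixed point of $w\mapsto\operatorname{Proj}_{\mathcal W}(w^0+\Psi(w,\xi))$. Both $w(\xi)$ and $\psi=\Psi(w(\xi),\xi)$ are $O(n^{-3/2})$-Lipschitz. As before, exchangeability and Lemma 15 give $\|\psi\|_\infty\le Cn^{-3/2}\sqrt{\log n}$ w.h.p.

Then $w^0+\psi$ lies in the relative interior of $\mathcal W$. So $w=w^0+\psi$, which means that $\Pi g=0$. By Lemma 16, $w$ is optimal.

For positive weights, (2.2) and (A.3) give
$$2\|X_w\|_*=\min_{\Phi\succ0}\big[\operatorname{Tr}(A\Phi)+\operatorname{Tr}(B\Phi^{-1})\big].$$
This function of $w$ is concave, with gradient $g$, and its concavity extends to $\mathcal S$ by continuity. By (A.10) it is strictly concave near $w(\xi)$. Hence the optimal weights are unique.

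**Step 4: comparing $K$ with $K^0$.** Fix $i,j$, and let $f(\delta,\xi)=u_i^\top\nabla K[H(\delta)]v_j$, with the derivative taken at $(A^0,B^0)$. Explicitly,
$$f=-\frac1\pi\int_0^\infty t^{-1/2}\Big[\sum_k\delta_{a,k}(u_i^\top J_t^0B^0u_k)(u_k^\top J_t^0v_j)+\sum_l\delta_{b,l}(u_i^\top J_t^0v_l)(v_l^\top A^0J_t^0v_j)\Big]dt.$$
The vectors $(u_i^\top J_t^0B^0u_k)_k$ and $(v_l^\top A^0J_t^0v_j)_l$ have norm $O(n)$. By (A.8), the linear map $\delta\mapsto f(\delta,\xi)$ has norm $O(n^{8/5})$.

Now fix $\delta$ with $\|\delta\|_\infty\le n^{-7/5}$. Then $\|H(\delta)\|\le Cn^{-2/5}$, and $H(\delta)$ is $O(n^{-9/10})$-Lipschitz in $\xi$. By (A.4) and (A.5), $f(\delta,\cdot)$ is $O(n^{1/10})$-Lipschitz.

Combining these facts, $f(w(\xi)-w^0,\xi)$ is $O(n^{1/10})$-Lipschitz on $\mathcal G$. It is odd in $u_i$, so w.h.p. it is $O(n^{1/10}\sqrt{\log n})$ for all $i,j$. The Taylor remainder of $K-K^0$ has operator norm $O(n^{-4/5})$. Thus
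$$\|U(K-K^0)V^\top\|_\infty\le Cn^{1/5}.$$

Put $\Delta=\sqrt{pn}\,G-PQ^\top$. By (A.3),
$$\sqrt{pn}\,\Delta_{ij}=(pa_i)(nb_j)\,u_i^\top Kv_j-u_i^\top K^0v_j.$$
Both $pa_i$ and $nb_j$ are $1+O(n^{-2/5})$. With (A.8), this gives $\|\Delta\|_\infty\le Cn^{-4/5}$, and Proposition 2(1) gives (3.2). Uniqueness of the weights makes $\Delta$ a function of $X$. We set $\Delta=0$ for those $X$ at which these conclusions fail. ∎

*Proof of Proposition 11.* We couple the two models, and then average the certificates of the harder one.

**Step 1: coupling.** Let $d=\lfloor\gamma p\rfloor$ and $d'=\lfloor\gamma'p\rfloor$. By orthogonal invariance, we may write
$$X=P\Lambda Q^\top,\qquad X'=P'\Lambda'Q'^\top,\qquad P'=[P\ \,P_1],\quad Q'=[Q\ \,Q_1].$$
Here $P'$ and $Q'$ are uniformly random orthonormal frames, and $P',Q',\Lambda,\Lambda'$ are independent. Note that $T'^\perp\subseteq T^\perp$.

Independently, let $\Theta$ be a matrix of uniform signs. Let $\Gamma'$ and $\Gamma_1$ be independent Bernoulli samples of rates $1-\rho'$ and $\beta=1-\rho/\rho'$, and put $\Gamma=\Gamma'\cup\Gamma_1$. Let $S'$ and $S$ be the restrictions of $\Theta$ to the complements $\Omega'$ and $\Omega$. Both models then have the required laws.

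By hypothesis and (3.2), w.h.p. there are $\lambda>0$ and $W'\in T'^\perp$ with $\|W'\|\le1+\eta$ such that
$$Y=P'Q'^\top+\Delta'+W'\quad\text{satisfies}\quad Y=\lambda S'\text{ on }\Omega',\qquad \|Y\|_\infty\le\lambda. \tag{A.11}$$
We select the pair $(Y,\lambda)$ of least norm, which is a measurable choice.

Taking the inner product of $Y$ with $P'Q'^\top$ gives $d'\le(\lambda+\|\Delta'\|_\infty)\sqrt{pnd'}$. Hence $\lambda\ge cn^{-1/2}$. Also $\lambda\le3$ once $\Omega'$ is nonempty.

**Step 2: absorbing the perturbations.** Define
$$\|M\|_\Gamma=\inf\big\{\|W\|+\sqrt n\,\|N\|_\infty:\ M=W+N,\ W\in T^\perp,\ N\text{ supported on }\Gamma\big\}.$$
Define $\|M\|_{\Gamma'}$ in the same way, with the same space $T^\perp$. These quantities are convex, possibly infinite, and satisfy $\|M\|_\Gamma\le\|M\|_{\Gamma'}$.

By symmetry, w.h.p. (A.11) has solutions $(Y_\pm,\lambda_\pm)$ for both sign patterns $\pm S'$. The matrix $(Y_+-Y_-)/(\lambda_++\lambda_-)$ lies in $T^\perp$ and has operator norm $O(\sqrt n)$. It equals $\Theta$ on $\Omega'$, and its entries are bounded by one. Thus $\|\Theta\|_{\Gamma'}\le C\sqrt n$ w.h.p.

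W.h.p. over $(T,\Gamma')$, this bound holds with conditional probability at least $0.99$. A proper subspace contains $\Theta$ with probability at most $1/2$, so $\|\cdot\|_{\Gamma'}$ is then finite everywhere. Taking orthogonal complements shows that $\mathcal P_{\Gamma'}$, and hence $\mathcal P_\Gamma$, is injective on $T$.

The Khintchine–Kahane inequality $\mathbb E\|\Theta\|^2\le2(\mathbb E\|\Theta\|)^2$ holds in every norm [LO94]. Together with the Paley–Zygmund inequality, it gives $\mathbb E_\Theta\|\Theta\|_{\Gamma'}\le C\sqrt n$.

Put $\Upsilon=\Delta'-\Delta$. Given $(X,X',\Gamma')$, the entries of $\Upsilon-\beta^{-1}\mathcal P_{\Gamma_1}\Upsilon$ are independent, centered, and $O(n^{-4/5})$. Symmetrization and the contraction principle [LT91] give
$$\mathbb E_{\Gamma_1}\big\|\Upsilon-\beta^{-1}\mathcal P_{\Gamma_1}\Upsilon\big\|_{\Gamma'}\le Cn^{-4/5}\,\mathbb E_\Theta\|\Theta\|_{\Gamma'}\le Cn^{-3/10}.$$
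Also $\|\beta^{-1}\mathcal P_{\Gamma_1}\Upsilon\|_\Gamma\le Cn^{-3/10}$ directly. Hence $\|\Upsilon\|_\Gamma\le n^{-1/10}$ w.h.p.

**Step 3: averaging makes the certificate strict.** Let $\mathcal E$ be the event that (A.11) holds, $\Omega'$ is nonempty, and $\|\Upsilon\|_\Gamma\le n^{-1/10}$. Let $\mathcal F$ be generated by $(P,\Lambda,Q,\Gamma,S)$. W.h.p. $\mathbb P(\mathcal E\mid\mathcal F)=1-o(1)$.

Let a bar denote expectation conditional on $\mathcal F$ and $\mathcal E$. With $W=P_1Q_1^\top+W'\in T^\perp$, we have
$$\bar Y=PQ^\top+\Delta+\bar\Upsilon+\bar W,\qquad \bar Y=\bar\lambda S\text{ on }\Omega,\qquad \|\bar\Upsilon\|_\Gamma\le n^{-1/10}.$$

Fix $(i,j)\in\Gamma$. Given $\mathcal F$, this entry belongs to $\Omega'$ with probability $\rho'\beta/(1-\rho)>0$, and it then carries a uniform sign. So each of $\lambda\pm Y_{ij}$ is nonnegative, and equals $2\lambda$ with conditional probability bounded below. Therefore
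$$|\bar Y_{ij}|\le\bar\lambda-cn^{-1/2}.$$

Next, let $x,y$ be unit vectors with $P^\top x=0$ and $Q^\top y=0$. On $\mathcal E$,
$$x^\top Wy\le|x^\top P_1Q_1^\top y|+(1+\eta)\sqrt{1-|P_1^\top x|^2}.$$
Given $\mathcal F$, the frames $P_1$ and $Q_1$ are independent and uniform in the orthogonal complements. Hence
$$\mathbb E\big[(x^\top P_1Q_1^\top y)^2\mid\mathcal F\big]=\frac{d'-d}{(p-d)(n-d)}=o(1),\qquad \mathbb E\big[|P_1^\top x|^2\mid\mathcal F\big]=\frac{d'-d}{p-d}\ge c.$$
The upper bound on $x^\top Wy$ is nonnegative, so conditioning on $\mathcal E$ raises its mean by a factor of at most $1+o(1)$. Since $\bar W\in T^\perp$, we obtain $\|\bar W\|\le1-c$.

Finally, write $\bar\Upsilon=W_0+N_0$, where $W_0\in T^\perp$ has $\|W_0\|=o(1)$ and $N_0$ is supported on $\Gamma$ with $\|N_0\|_\infty=o(n^{-1/2})$. By (3.2), the matrix
$$\bar Y-N_0=PQ^\top+\Delta+\bar W+W_0$$
satisfies all the conditions of Proposition 2(2) for $\mathcal N$, with parameter $\bar\lambda$. ∎
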